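# Entropy-Regularized Softmax Policy Gradient with Large Positive Steps Selects the Best Symmetric Outcome under Self-Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling noise in policy gradient (PG) is usually viewed as a perturbation of the mean dynamics. We show that it can determine the long-run outcome on its own. We study softmax PG under self-play in a symmetric game with payoff matrix $A$. The learning rate $\alpha$ is constant, the baseline $b$ is constant and below all payoffs, and an entropy bonus with coefficient $\tau$ is added to the reward, where $0<\alpha\tau<1/2$. Suppose that $\alpha(A_{ij}-b)\ge 6$ for all $i,j$ and that the largest diagonal payoff $A_{kk}$ is unique. We prove that, almost surely and from every initialization, each action $j$ is played $t^{(A_{jj}-b)/(A_{kk}-b)+o(1)}$ times in the first $t$ rounds. Hence action $k$ has limiting frequency one, even if it is strictly dominated. For two-action games we find the exponents at every learning rate, and the transition occurs exactly at $\alpha(A_{kk}-b)=1/2$. Below this value a stationary distribution exists, and we give an explicit criterion for stochastic stability as $\tau\to0$. All results concern the discrete algorithm, without any diffusion approximation.

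**KEYWORDS:** stochastic dynamics, policy gradient, self-play, entropy regularization, cooperation

## 1 INTRODUCTION

A basic task in the theory of multi-agent learning is to predict what a learning algorithm will end up playing. Evolutionary game theory (EGT) usually does so through the mean dynamics, in which each random update is replaced by its expectation. For softmax policy gradient (PG) [26], the result is a relative of the replicator dynamics [5]. It responds only to incentives, that is, to payoff differences against a given opponent.

Leung, Hu and Leung [15] argue that this description leaves out an essential effect. They model PG by a diffusion, whose covariance depends on the learning rate and the baseline. Under self-play and with a small learning rate, they give sufficient conditions for the stability of pure equilibria and for the existence of a stationary distribution. When there is no stationary distribution, they expect the probability mass to move to the pure strategies. This raises the question of which pure strategy the noise selects, and whether that choice has anything to do with the mean dynamics.

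We answer this question for PG with the usual entropy bonus in the reward [27, 28]. The bonus makes the agent return to abandoned actions, as mutation does in EGT. Throughout, the learning rate $\alpha$ is constant, the baseline $b$ is constant and below all payoffs, and the entropy coefficient satisfies $0<\alpha\tau<1/2$.

Our main result (Theorem 4.4) covers every symmetric game whose largest diagonal payoff $A_{kk}$ is unique. If $\alpha(A_{ij}-b)\ge6$ for all $i,j$, then the number $N_j(t)$ of plays of action $j$ satisfies

$$\frac{\log N_j(t)}{\log t}\longrightarrow\frac{A_{jj}-b}{A_{kk}-b}\qquad\text{almost surely.}$$

The incentives do not appear in this limit. In the one-shot Prisoner's Dilemma the agent cooperates with frequency one, although its gradient estimate is unbiased and has bounded variance. At any learning rate, the condition on the payoffs can be met by adding a constant to all of them, which leaves the mean dynamics unchanged.

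We also study smaller steps. Every game has a stationary distribution when the steps are small enough. With two actions, the transition occurs exactly at $\alpha(A_{kk}-b)=1/2$. Below this value we obtain an explicit selection rule as $\tau\to0$. When payoff differences are small, this rule moves continuously from risk dominance to the comparison of diagonal payoffs as the step grows.

## 2 RELATED RESEARCH

**Learning Dynamics of Policy Gradient.** Bernasconi *et al.* [5] analyse the mean dynamics of softmax PG in games, and Leung *et al.* [15] add the diffusion term. Russell *et al.* [22] study PG in social dilemmas with partner selection. For a single agent, entropy-regularized PG converges with exact gradients [18], and there are guarantees for sampled gradients with suitably small steps [8]. Unregularized gradient bandits find the best arm at any constant learning rate [17], although their regret is sensitive to that rate [3, 14].

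Closest in mechanism is the work of Chung *et al.* [7]. They show that a low baseline makes PG commit to the actions it has sampled, and that natural PG can then converge to a bad arm with positive probability. In our setting every commitment ends, and the outcome is decided by comparing their durations. The idea that the heaviest-tailed sojourns take up almost all the time is familiar from trap models [6].

**Stochastic Evolutionary Dynamics.** Foster and Young [9] introduce selection by vanishing noise, and Kandori *et al.* [12] obtain risk dominance in this way. Exponential learning with noisy payoffs eliminates dominated strategies [19]. Under other dynamics they can survive in specially constructed games [10]. Imhof [11] shows that aggregate shocks can favour a dominated strategy if they hit its rival hard enough. There the asymmetry of the noise is an assumption, whereas here the noise comes from the algorithm itself.

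**Learning to Cooperate.** Cooperation can result from aspiration levels [13], from coupled value estimates in Q-learning [1], and from fluctuations in repeated games [2]. Rules with designed, payoff-dependent exploration can select efficient profiles [16] or max-min equilibria [24]. On the other hand, Bell *et al.* [4] show that value-based learners in policy-dependent environments can converge only to policies that are best responses to themselves. We know of no earlier theorem in which a standard unbiased gradient learner selects the best symmetric outcome in all generic symmetric games.

## 3 PRELIMINARIES

### 3.1 Symmetric Games

A symmetric game with $d\ge2$ actions is a matrix $A\in\mathbb R^{d\times d}$, where $A_{ij}$ is the payoff of action $i$ against action $j$. Following Roemer [21], we call action $k$ *Kantian* if $A_{kk}>A_{jj}$ for all $j\ne k$. Almost every game has a Kantian action. It need not be an equilibrium strategy.

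### 3.2 Entropy-Regularized Policy Gradient under Self-Play

The agent holds a parameter $y\in\mathbb R^d$ and uses the policy $\pi_j=e^{y_j}/\sum_l e^{y_l}$. In round $t$, the agent and its copy draw actions independently from $\pi(t)$. If the agent plays $i$ and receives the payoff $r$, it sets

$$y(t+1)=y(t)+g\,(e_i-\pi(t)),\qquad g=\alpha\big(r-b-\tau\log\pi_i(t)\big). \tag{1}$$

Here $e_i$ is the $i$th basis vector and $\alpha>0$. The algorithm of [15] is the case $\tau=0$. The update preserves $\sum_jy_j$, so we take this sum to be zero. Otherwise $y(0)$ is arbitrary. We write $N_j(t)$ for the number of rounds before $t$ in which the agent plays $j$, and put

$$\kappa=\alpha\tau,\qquad \gamma=\alpha(\min_{i,j}A_{ij}-b),\qquad \Gamma=\alpha(\max_{i,j}A_{ij}-b),\qquad v_j=\alpha(A_{jj}-b).$$

**Standing assumptions.** All our results assume $\gamma>0$ and $0<\kappa<1/2$.

### 3.3 Mean Dynamics

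With $u_j=(A\pi)_j-\tau\log\pi_j$, the expected update gives the mean dynamics

$$\dot y_j=\alpha\pi_j\Big(u_j-\sum_l\pi_lu_l\Big). \tag{2}$$

Its rest points are the logit equilibria. At each of them, a strictly dominated action is less probable than any action that dominates it. Equation (2) does not involve $b$, and it is unchanged when a constant is added to a column of $A$.

## 4 THE LONG-RUN DYNAMICS OF REGULARIZED POLICY GRADIENT

We first describe the parameters under large steps, and then the policy near a pure strategy. Together, these descriptions give the long-run frequencies. We then turn to stationary distributions and stochastic stability. The proofs are in the appendices.

### 4.1 Parameter Dynamics under Large Steps

Define

$$x_j=e^{-y_j},\qquad \delta=\Big(\sum_le^{y_l}\Big)^{-1},\qquad s_t=1+\sum_{n<t}\delta_n .$$

Then $\prod_jx_j=1$ and $\pi_j=\delta/x_j$. Let $x_{(1)}\le\dots\le x_{(d)}=X$ be the ordered coordinates.

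The quantity $s_t$ is a natural clock. In this clock, the coordinate $x_j$ of a rare action grows at a speed equal to the current mean of $g$. It is knocked down, by a play of $j$, at rate $1/x_j$.

**Lemma 4.1.** *Let $d\ge3$ and $\gamma\ge6$. Almost surely, as $t\to\infty$,*

$$X(t)=O(s_t),\qquad x_{(3)}(t)=s_t^{1+o(1)},\qquad t=s_t^{d+o(1)}.$$

Thus at most two actions eventually compete for the lead at any one time. The constant 6 does not depend on $d$.

### 4.2 Policy Dynamics near a Pure Strategy

**Definition 4.2.** *Fix $\eta\in(0,1/2)$. Action $j$* reigns *when $\pi_j\ge1-\eta$, and a* reign *is a maximal interval of such times. If $j$ reigns at time $T$, its* rise from $T$ *is the supremum of $y_j(t)-y_j(T)$ over the times $t\ge T$ in that reign. The rise of a reign is its rise from its first time.*

**Lemma 4.3.** *Let $0<\epsilon<\gamma/4$. For every sufficiently small $\eta$ there is $c>0$ with the following property. If $j$ reigns at a stopping time $T$, then its rise $h$ from $T$ satisfies*

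$$c\,e^{-a/(v_j-\epsilon)}\le\Pr(h\ge a\mid\mathcal F_T)\le e^{-a/(v_j+\epsilon)}\qquad\text{for all }a\ge0.$$

During a reign of $j$, the agent almost always meets $j$ and is reinforced by about $v_j$. A rare deviation earns such a large entropy bonus that its own payoff hardly matters. This is why only the diagonal of $A$ enters.

### 4.3 Long-Run Frequencies of PG under Self-Play

**Theorem 4.4.** *Suppose that the game has a Kantian action $k$ and that $\gamma\ge6$. Almost surely, for every action $j$,*

$$\lim_{t\to\infty}\frac{\log N_j(t)}{\log t}=\frac{A_{jj}-b}{A_{kk}-b}\qquad\text{and}\qquad\limsup_{t\to\infty}\pi_j(t)=1.$$

*In particular, $N_k(t)/t\to1$.*

The policy therefore never converges, but the frequencies do. Informally, all actions obtain about the same number $n$ of reigns, and the reigns of $j$ last about $n^{2v_j}$ rounds in total.

Any action becomes Kantian when a large enough constant is added to its column, and this does not affect (2). So when $\gamma\ge6$, the mean dynamics place no restriction on which action prevails.

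With two actions, no lower bound on the step is needed to find the exponents.

**Theorem 4.5.** *Let $d=2$. Almost surely, for $j=1,2$, we have $\limsup_t\pi_j(t)=1$ and*

$$\lim_{t\to\infty}\frac{\log N_j(t)}{\log t}=\frac{\max(1,2v_j)}{\max(1,2v_1,2v_2)}.$$

*In particular, a Kantian action $k$ has limiting frequency one whenever $v_k>1/2$.*

The proofs of these two theorems use only two facts about the rewards. The first is that $\gamma\le\alpha(r-b)\le\Gamma$. The second is that the conditional mean reward of $j$ tends to $A_{jj}$ as $\pi\to e_j$. Both theorems thus extend to symmetric games with more players and to bounded reward noise. There $A_{jj}$ is the mean payoff when everyone plays $j$, and $\gamma$ is computed from the least possible reward.

### 4.4 Existence of Stationary Distributions

A stationary distribution is an invariant probability measure of the Markov chain $y(t)$.

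**Theorem 4.6.**

*i. In every game, a stationary distribution exists if $d(\Gamma+\kappa\log d)<1$.*

*ii. In every game, none exists if $\gamma\ge6$.*

*iii. For $d=2$, one exists if $\max_jv_j<1/2$, and none exists if $\max_jv_j>1/2$.*

The existence result in [15] concerns the unregularized diffusion in strictly stable games. With the entropy bonus, both regimes occur in every game, whether it is stable or not.

### 4.5 Stochastic Stability below the Threshold

We use stochastic stability in the sense of Foster and Young [9], which differs from the Lyapunov notion used in [15].

**Definition 4.7.** *Fix $A,\alpha,b$. Action $j$ is* stochastically stable *if, for every choice of stationary distributions $\mu_\tau$, the law of $\pi$ under $\mu_\tau$ converges to the point mass at $e_j$ as $\tau\to0$.*

**Theorem 4.8.** *Let $d=2$ and $v_1,v_2<1/2$. For $\{j,l\}=\{1,2\}$, put $w_j=\alpha(A_{lj}-b)$ and*

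$$I_j=\int_{-\infty}^1\left(\frac{-\log(1-2\theta v_j)}{2\theta}-w_j\right)^{+}d\theta .$$

*If $I_j>I_l$, then action $j$ is stochastically stable.*

**Corollary 4.9.** *Let $d=2$, let $B=-\alpha b\in(0,1/2)$, and put $\sigma=-\log(1-2B)/(2B)$. Let $A$ be any matrix with*

$$\sigma A_{11}+A_{12}>A_{21}+\sigma A_{22}. \tag{3}$$

*Then action 1 is stochastically stable in the game $\omega A$ for all sufficiently small $\omega>0$.*

Inequality (3) has the form of the selection rule of Tarnita *et al.* [23] for structured populations. Here the coefficient $\sigma$ is produced by the learning rate and the baseline. As $B\to0$ we have $\sigma\to1$, which gives risk dominance. As $B\to1/2$ we have $\sigma\to\infty$, which matches Theorem 4.5.

## 5 EXAMPLES

Consider the three two-action games of [15], with the learning rate $\alpha=0.1$ used there and any $\tau\in(0,5)$. Theorem 4.5 gives the following almost sure behaviour.

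| Game | Rows of $A$ | Kantian action | It has frequency one if | Plays of the other action at $b=-8$ |
|---|---|---|---|---|
| Prisoner's Dilemma | $(2,0),(3,1)$ | Cooperate | $b<-3$ | $t^{9/10+o(1)}$ |
| Stag Hunt | $(3,0),(1.5,1)$ | Stag | $b<-2$ | $t^{9/11+o(1)}$ |
| Hawk–Dove | $(-2,2),(0,1)$ | Dove | $b<-4$ | $t^{2/3+o(1)}$ |

For an example with many actions, take a Bertrand duopoly on a finite price grid, in which equal prices split the market and the monopoly price is unique. If $\gamma\ge6$, Theorem 4.4 shows that self-play charges the monopoly price with frequency one.

Finally, take the donation game, in which a cooperator pays $c>0$ to give its opponent $\beta>c$. Condition (3) becomes $\beta/c>(\sigma+1)/(\sigma-1)$. So for every $B\in(0,1/2)$, however small, cooperation is stochastically stable in some Prisoner's Dilemma.

## 6 CONCLUSIONS

We have found the exact growth exponents of the action counts of entropy-regularized softmax PG under self-play, in every symmetric game with a Kantian action, when $\gamma\ge6$ and $0<\alpha\tau<1/2$. They depend only on the baseline and the diagonal payoffs. For two actions we have also located the transition and obtained a selection rule below it.

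The results are asymptotic, and we give no bound on the time at which they set in. They rely on a shared policy, a fixed baseline below the payoffs, and a bonus that enters through the sampled reward. We do not claim that the constant 6 is optimal. The exact threshold for $d\ge3$ and the extension to games with several states remain open.

## A TOOLS AND ONE-STEP BOUNDS

We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before round $t$. A prime denotes the value after one round, and $i$ is the action played in that round. The constants $c,C>0$ may change from line to line. In almost sure asymptotic statements they may be random.

We use four standard facts.

- **(T1)** [20] Let $W,U,D\ge0$ be adapted, with $\mathbb E_tW_{t+1}\le W_t+U_t-D_t$. If $\sum U_t<\infty$ almost surely, then $W_t$ converges and $\sum D_t<\infty$ almost surely.
- **(T2)** [25, Ch. 12] Let events $E_t\in\mathcal F_{t+1}$ have conditional probabilities $p_t$ given $\mathcal F_t$. Almost surely, either $\sum 1_{E_t}$ and $\sum p_t$ are both finite, or the ratio of their partial sums tends to 1.
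- **(T3)** [25, Ch. 12] A square-integrable martingale satisfies $M_t=O(1+\langle M\rangle_t)$ almost surely.
- **(T4)** Suppose that $\mathbb E_tV(y')\le V(y)-F(y)+C$, where $V,F\ge0$ and $F(y)\to\infty$ as $|y|\to\infty$. Then a stationary distribution exists, because the time-averaged laws are tight and the chain is Feller.

A *leader* is a most probable action, and it has $x_j\le1$. Action $j$ is *in the top two* if at most one other action is at least as probable as $j$. Put $q_j=1-\pi_j$ and $P=x_{(3)}\cdots x_{(d)}$, with $P=1$ if $d=2$. Since $\prod_j x_j=1$,

$$\delta\le1/d,\qquad x_{(2)}P\le1/\delta\le d\,x_{(2)}P\le dX^{d-1}. \tag{4}$$

By (1),

$$\gamma+\kappa\log(1/\pi_i)\le g\le\Gamma+\kappa\log(1/\pi_i). \tag{5}$$

**Lemma A.1.**

*(a) For $j\ne i$, we have $x_je^{\gamma\pi_j}\le x_j'\le Cx_j^{1-\kappa}X^\kappa$.*

*(b) $x_i'\le X^{1-\kappa/2}$.*

*(c) Every $j$ satisfies $q_je^{2y_j}\le dP\pi_j$. A leader also satisfies $q_je^{2y_j}\ge P/d$.*

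*(d) Every $j$ satisfies $e^{2y_j'}\le CP/q_j$ and $e^{2y_j'}\le e^{2y_j}+CP\,1_{\{i=j\}}$.*

*Proof.* (a) We have $x_j'=x_je^{g\pi_j}$. By (5),

$$\gamma\pi_j\le g\pi_j\le\Gamma+\kappa\pi_j\log(1/\pi_j)+\kappa\pi_j\log(x_i/x_j)\le\Gamma+1+\kappa\log(X/x_j).$$

(b) We have $x_i'\le x_i\pi_i^{\kappa q_i}$. If $x_i<1$, the claim follows from $X\ge1$. Otherwise $\pi_i\le1/(2x_i)$, so $x_i'\le x_i^{1-\kappa/2}$.

(c) Let $l$ be a most probable action other than $j$. Then $\pi_l\le q_j\le d\pi_l$ and $e^{2y_j}=(\pi_j/\pi_l)\prod_{m\ne j,l}x_m$. The product is at most $P$. For a leader it equals $P$, and $\pi_j\ge1/d$.

(d) By (5), $e^{2y_j'}\le e^{2\Gamma}\pi_j^{-2\kappa}e^{2y_j}$. The first bound follows from (c) and $2\kappa<1$. For the second, note that $y_j$ decreases unless $i=j$. If $i=j$ and $q_j\ge1/2$, use the first bound. If $i=j$ and $q_j<1/2$, then $y_j'-y_j\le(\Gamma+1)q_j$, and (c) applies. ∎

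## B PROOF OF LEMMA 4.1

**Step 1: the upper bound on $X$.** For $j\ne i$, convexity gives $x_j'-x_j\le x_j\pi_j(e^g-1)\le\delta e^g$, while $x_i$ decreases. Hence $X(t)\le X(0)+\sum_{n<t}\delta_ne^{g_n}$.

By (5), $\mathbb E_te^{2g}\le e^{2\Gamma}\sum_j\pi_j^{1-2\kappa}\le de^{2\Gamma}$. So the compensator of this sum and the predictable quadratic variation of its martingale part are both at most $Cs_t$. By (T3), $X(t)=O(s_t)$.

By (4), the increment $s_{t+1}^d-s_t^d\ge\delta_ts_t^{d-1}$ is then bounded below by a positive constant. Thus $t=O(s_t^d)$, and $s_t\to\infty$.

**Step 2: a supermartingale.** Fix a set of three actions. At the current time, label them so that $x_1\le x_2\le x_3$, and put

$$f=\frac1{\sqrt{x_2}+\sqrt{x_3}},\qquad p=\pi_2+\pi_3,\qquad m=\sqrt{\pi_2\pi_3}=\frac{\delta}{\sqrt{x_2x_3}}.$$

We claim that

$$\mathbb E_tf'\le f\,(1-m/40). \tag{6}$$

From $\pi_1\ge\pi_2\ge\pi_3$ we get $2m\le p\le(1+m)/2$, and hence $m\le1/3$. Relabelling after the round can only decrease $f'$, so we may keep the current labels.

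Since $\gamma\ge6$, Lemma A.1(a) gives $\sqrt{x_j'}\ge(1+3\pi_j)\sqrt{x_j}$ for $j\ne i$. Also $\pi_2\sqrt{x_2}+\pi_3\sqrt{x_3}=m/f$. We separate the cases $i\notin\{2,3\}$, $i=2$ and $i=3$, and bound $x_i'$ below by zero. This gives

$$\frac{\mathbb E_tf'}{f}\le\frac{1-p}{1+3m}+\frac{\pi_2+m}{1+3\pi_3}+\frac{\pi_3+m}{1+3\pi_2}.$$

The last two terms add up to $p+m(1-3m)(2+3p)/(1+3p+9m^2)$. Therefore

$$\frac{\mathbb E_tf'}{f}\le1-\frac{m}{1+3m}\,Q,\qquad Q=3(1-p)-(1-9m^2)\Big(1+\frac1{1+3p}\Big).$$

For fixed $m\le1/3$, the function $Q$ is concave in $p$. At $p=0$ it is at least 1. At $p=(1+m)/2$ it is at least $0.1-1.5m+12.6m^2>1/20$. Since $1+3m\le2$, this proves (6).

**Step 3: the growth of $x_{(3)}$.** Fix $\beta\in(0,1/2)$ and let $W=s^\beta f$. We have $(s+\delta)^\beta\le s^\beta+\delta s^{\beta-1}$ and $m\ge4\delta f^2$. So (6) gives

$$\mathbb E_tW'\le W+\delta s^\beta f\Big(\frac1s-\frac{f^2}{20}\Big)-\frac{s^\beta fm}{80}.$$

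The middle term is positive only if $f^2<20/s$. It is therefore at most $\sqrt{20}\,\delta s^{\beta-3/2}$, which is summable. By (T1), $W$ is bounded and $\sum s^\beta fm<\infty$.

This holds for each of the finitely many triples. Applied to the three most probable actions, it gives $x_{(3)}\ge cs^{2\beta}$. Letting $\beta\to1/2$ and using Step 1, we obtain $x_{(3)}=s^{1+o(1)}$ and

$$P=s^{d-2+o(1)}. \tag{7}$$

**Step 4: the two clocks.** For the three most probable actions, $fm\ge\delta/(2X\sqrt{x_{(2)}})$. So the sum of $\delta/s$ over the rounds with $x_{(2)}\le s^{2\beta}$ is finite.

Consider the rounds $n<t$ with $s_n\ge s_t/2$. Their values $\delta_n$ add up to at least $s_t/2-1$, and those with $x_{(2)}\le s^{2\beta}$ contribute $o(s_t)$. By (4) and (7), each of the others has $\delta_n\le s_t^{-(d-2+2\beta)+o(1)}$. Hence $t\ge s_t^{d-1+2\beta-o(1)}$. Let $\beta\to1/2$ and combine with Step 1. ∎

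## C ESTIMATES FOR REIGNS

**Proof of Lemma 4.3.** Fix $\lambda>0$ and let $q=q_j\to0$. If $i=j$, then $y_j'-y_j=gq$, where $0<g\le\Gamma+1$ and the conditional mean of $g$ tends to $v_j$. Thus

$$\mathbb E_t\big[e^{\lambda(y_j'-y_j)}1_{\{i=j\}}\big]=1+q(\lambda v_j-1+o(1)). \tag{8}$$

If $i\ne j$, then $y_j'-y_j\le-(\kappa/2)\log(1/q)$ by (5). This case contributes at most $q^{1+\lambda\kappa/2}=o(q)$ to $\mathbb E_te^{\lambda(y_j'-y_j)}$.

Take $\lambda_j=1/(v_j+\epsilon)$. For small $\eta$, whenever $j$ reigns we have

$$\mathbb E_te^{\lambda_jy_j'}\le(1-cq_j)\,e^{\lambda_jy_j}. \tag{9}$$

The maximal inequality gives the upper bound in the lemma. Summing (9) over the times $t\ge T$ in the reign also gives

$$\mathbb E\Big[\sum_t q_j(t)\,e^{\lambda_j(y_j(t)-y_j(T))}\,\Big|\,\mathcal F_T\Big]\le C. \tag{10}$$

For the lower bound, take $\lambda=1/(v_j-\epsilon)$. Consider $e^{\lambda(y_j(t)-y_j(T))}$, set to zero once another action is played and stopped once $y_j$ has risen by $a$. Playing $j$ preserves its reign. So by (8), for small $\eta$, this process is a submartingale. It starts at 1 and is bounded by $e^{\lambda(a+\Gamma+1)}$.

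It is killed or stopped in finite time. Indeed, each play of $j$ adds at least $\gamma q_j$ to $y_j$, and $q_j$ is bounded below while the leader's parameter is bounded above. Optional stopping gives the lower bound. ∎

From here to the end of Appendix D, assume that $d=2$ or $\gamma\ge6$. Then (7) holds, trivially so if $d=2$. Fix $0<\epsilon<\min(\kappa,\gamma)/4$ and any $\eta$ allowed by Lemma 4.3. The constants in $O(\epsilon)$ depend only on $A,\alpha,b,\tau$. Let $n_j(t)$ be the number of reigns of $j$ begun by time $t$, and let $M_j=\max(1,2v_j)$.

**Lemma C.1.** *Almost surely, the following hold for every $j$.*

*(a) The $m$th reign of $j$ has rise at most $(v_j+2\epsilon)\log m+O(1)$.*

*(b) For large $n$, if the $n$th reign of $j$ occurs, then one of its reigns with number in $[n/2,n)$ has rise at least $(v_j-2\epsilon)\log n$.*

*(c) There are $O(1+n_j(t))$ times up to $t$ at which a reign of another action has just ended and $j$ is in the top two.*

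*(d) For large $t$, we have $N_j(t)\le t^{O(\epsilon)}\big(1+n_j(t)^{M_j}+\sum_ln_l(t)\big)$.*

*Proof.* By Lemma 4.3, the $m$th rise is finite, and it exceeds $(v_j+2\epsilon)\log m$ with probability at most $m^{-(v_j+2\epsilon)/(v_j+\epsilon)}$. Statement (b) fails at $n$ with probability at most $(1-cn^{-(v_j-2\epsilon)/(v_j-\epsilon)})^{\lfloor n/2\rfloor}$. Both bounds are summable, so (a) and (b) follow from the Borel–Cantelli lemma.

(c) Call a time *open for $j$* if $\eta/d\le\pi_j<1-\eta$. At such a time, a play of $j$ raises $\log(\pi_j/q_j)$ by at least $\gamma\eta$. So there is a constant $K$ such that a reign of $j$ begins within $K$ rounds with conditional probability at least $(\eta/d)^K$. Applying (T2) along each residue class modulo $K$, we find that only $O(1+n_j(t))$ times up to $t$ are open for $j$.

Suppose that a reign of $l\ne j$ has just ended and that $j$ is in the top two. If $d\ge3$, Lemma A.1(a) gives $x_l=O(s^\kappa)$, so at large times $l$ is in the top two by Lemma 4.1. If $d=2$, this is automatic. Thus $j$ is the most probable action other than $l$, and $\pi_j\ge q_l/d\ge\eta/d$. The time is therefore open for $j$ or begins a reign of $j$.

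(d) By (T2), it suffices to bound $\sum_{n<t}\pi_j(n)$. Put $n_l=n_l(t)$. A time at which nobody reigns is open for the leader, so there are $O(1+\sum_ln_l)$ such times.

At a time $n<t$ in a reign of $l$, let $\Delta$ be the change in $y_l$ since that reign began. Apply Lemma A.1(d) to the round before the reign and Lemma A.1(c) at time $n$. Since $s$ is increasing and $s_t\le t+1$, equation (7) gives

$$e^{2\Delta}\ge q_le^{2\Delta}\ge t^{-o(1)}, \tag{11}$$

uniformly in $n<t$. A reign that begins at time 0 only affects the constants.

Weight the sum in (10) for the $m$th reign of $l$ by $m^{-1-\epsilon}$. The total has finite expectation. Hence the sum of $q_le^{\lambda_l\Delta}$ over the first $n_l$ reigns is $O(n_l^{1+\epsilon})$.

When $l\ne j$ reigns, (11) gives $\pi_j\le q_l\le t^{o(1)}q_le^{\lambda_l\Delta}$. When $j$ reigns, (11) and (a) give

$$\pi_j\le1\le t^{o(1)}q_je^{\lambda_j\Delta}e^{(2-\lambda_j)\Delta}\le t^{O(\epsilon)}\,n_j^{M_j-1}\,q_je^{\lambda_j\Delta}.$$

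Summing these bounds proves (d). ∎

## D PROOFS OF THEOREMS 4.4 AND 4.5

**Proof of Theorem 4.5.** Let $n=1+n_1(t)+n_2(t)$. By Lemma C.1(c), $n=O(1+n_j(t))$ for both actions. By Lemma C.1(d), $N_j(t)\le t^{O(\epsilon)}n^{M_j}$. Since $N_1+N_2=t$, it follows for small $\epsilon$ that both $n_j(t)$ tend to infinity. As $\eta$ can be arbitrarily small, $\limsup_t\pi_j(t)=1$.

Every reign of $j$ that begins after time 0 follows a play of $j$, so $N_j\ge n_j-1$. A reign begins with $y_j\ge0$. So Lemma C.1(b) and Lemma A.1(d) also give $N_j\ge cn^{2v_j-4\epsilon}$ for large $t$.

Hence $N_j(t)=t^{O(\epsilon)}n^{M_j}$ and $t=t^{O(\epsilon)}n^{\max(M_1,M_2)}$. Take logarithms and let $\epsilon\to0$ along a sequence. ∎

This proves Theorem 4.4 for $d=2$. Now let $d\ge3$ and $\gamma\ge6$. Call $j$ *active* if $x_j\le s^{1-\epsilon}$. By Lemma 4.1, active actions are in the top two at large times. The next lemma shows that an action needs many reigns before it can become inactive.

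**Lemma D.1.** *Fix $j$ and let $\bar v=\max_{l\ne j}v_l$. For $S\in\{2,4,8,\dots\}$, let $T$ be the time just after the first play of $j$ in a round with $s\ge S$. Let $R$ be the first time from $T$ on at which $j$ is not active. Almost surely, for all large $S$, we have $s_T\le2S^{1+\epsilon}$, and*

$$R<\infty\quad\text{implies}\quad n_j(R)\ge s_R^{\,d/(2\bar v)-O(\epsilon)}.$$

*Proof.* We have $\pi_j=\delta/x_j\ge c\delta/s$. So for large $S$, the sum of $\pi_j$ over the rounds with $S\le s<S^{1+\epsilon}$ is at least $c\log S$. The probability that $j$ stays unplayed in these rounds until the sum reaches $\sqrt{\log S}$ is at most $e^{-\sqrt{\log S}}$. This is summable over $S$, which gives the bound on $s_T$.

For each $l\ne j$, number the reigns of $l$ that meet $[T,\infty)$ by $m=1,2,\dots$. If one of them contains $T$, measure its rise from $T$. By Lemma 4.3, the $m$th rise exceeds

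$$(\bar v+2\epsilon)\log m+\epsilon\log S \tag{12}$$

with probability at most $m^{-(\bar v+2\epsilon)/(\bar v+\epsilon)}S^{-\epsilon/(\bar v+\epsilon)}$. This is summable over $m$ and $S$. So for large $S$, all these rises are bounded by (12).

By Lemma A.1(b), $x_j(T)=O(s_T^{1-\kappa/2})$, so $R>T$. Suppose that $R<\infty$. Lemma A.1(a) gives $x_j(R)=O(s_R^{1-\epsilon/2})$. Hence $j$ is in the top two throughout $[T,R]$. At time $R$ we have $x_j>1$, so another action $l$ leads, and

$$e^{y_l(R)}=x_j(R)P(R)\ge s_R^{\,d-1-\epsilon-o(1)}. \tag{13}$$

By Lemma A.1(c), $l$ reigns at time $R$. Let $m$ be the number of this reign.

This reign cannot contain $T$. Indeed, $e^{y_l(T)}\le x_j(T)X(T)^{d-2}=O(s_R^{d-1-\kappa/2})$, and then (12) with $m=1$ would contradict (13), because $\epsilon<\kappa/4$.

So the reign began after $T$. By Lemma A.1(d) and (7), it began with $e^{y_l}\le s_R^{(d-2)/2+o(1)}$. Comparing (12) with (13) gives

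$$(\bar v+2\epsilon)\log m\ge(d/2-2\epsilon-o(1))\log s_R .$$

The $m-1$ earlier reigns of $l$ ended during $(T,R]$, while $j$ was in the top two. By Lemma C.1(c), $m=O(1+n_j(R))$, which proves the claim. ∎

**Proof of Theorem 4.4 for $d\ge3$.** Put $\nu=d/(2v_k)$.

*Step 1: the Kantian action has few reigns.* We claim that

$$n_k(t)\le s_t^{\,\nu+O(\epsilon)}\qquad\text{for large }t. \tag{14}$$

We may assume that $k$ has infinitely many reigns. Let $a_n$ be the value of $s$ when the $n$th begins. By Lemma A.1(c) and (7), the reign supplied by Lemma C.1(b) begins with $y_k\ge(\frac{d-2}2-o(1))\log a_{\lceil n/2\rceil}$. Throughout that reign, $y_k\le(d-1)\log X\le(d-1)\log a_n+O(1)$.

Therefore $\ell=\liminf_n\log a_n/\log n$ satisfies

$$(d-1)\ell\ge v_k-2\epsilon+\tfrac{d-2}2\,\ell .$$

So $\ell\ge2(v_k-2\epsilon)/d$, which gives (14).

*Step 2: the Kantian action stays active.* Apply Lemma D.1 to $k$, for which $\bar v<v_k$. If $\epsilon$ is small, the lower bound in that lemma contradicts (14). Thus $R=\infty$ for large $S$, and $k$ is active at all large times. Lemma C.1(c) now gives, for every $j$,

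$$n_j(t)=O(1+n_k(t))\le s_t^{\,\nu+O(\epsilon)}. \tag{15}$$

*Step 3: every other action has as many reigns.* Apply Lemma D.1 to $j\ne k$, for which $\bar v=v_k$. Given a large $t$, choose the power of two $S$ with $S\le s_t^{1-2\epsilon}<2S$. Then $s_T\le2s_t^{1-\epsilon}$, so $T\le t/2$ by Lemma 4.1.

Suppose that $R>t$. Then $j$ and $k$ are both active on $[T,t]$, so $x_{(2)}\le s^{1-\epsilon}$ there. By (4) and (7), each of these rounds has $\delta\ge s_t^{-(d-1-\epsilon)-o(1)}$. It follows that $t/2\le s_t^{d-\epsilon+o(1)}$, contrary to Lemma 4.1.

Hence $R\le t$, and $n_j(t)\ge S^{\nu-O(\epsilon)}$. Together with (15), this gives

$$n_j(t)=s_t^{\,\nu+O(\epsilon)}=t^{1/(2v_k)+O(\epsilon)}. \tag{16}$$

By (15) and (16), every action has infinitely many reigns. Since $\eta$ can be arbitrarily small, $\limsup_t\pi_j(t)=1$ for every $j$.

*Step 4: from reigns to plays.* Let $j\ne k$. Since $M_j=2v_j$, Lemma C.1(d) and (15) give $N_j(t)\le t^{v_j/v_k+O(\epsilon)}$.

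For the lower bound, put $n=n_j(t)$ and take the reign supplied by Lemma C.1(b). It ends before $t$. Its number is at least $n/2$, so by (16) it begins when $s\ge s_t^{1-O(\epsilon)}$. By Lemma A.1(c) and (7), it begins with $e^{2y_j}\ge s_t^{d-2-O(\epsilon)}$. It therefore reaches $e^{2y_j}\ge s_t^{d-2-O(\epsilon)}n^{2v_j}$.

On the other hand, Lemma A.1(d) shows that $e^{2y_j}\le e^{2y_j(0)}+Cs_t^{d-2}N_j(t)$ at all times up to $t$. Hence $N_j(t)\ge t^{v_j/v_k-O(\epsilon)}$.

Letting $\epsilon\to0$ along a sequence gives the exponent $v_j/v_k<1$ for each $j\ne k$. It follows that $N_k(t)=t-o(t)$. ∎

## E PROOF OF THEOREM 4.6

(i) Choose $\lambda>d$ with $\lambda(\Gamma+\kappa\log d)<1$, and let $V=\sum_jx_j^\lambda$. We estimate its drift as $X\to\infty$. By (4) and (5), we have $\mathbb E_tg\le\Gamma+\kappa\log d$ and $g=O(\log X)$.

If $x_j\ge\sqrt X$, then $g\pi_j\to0$, and a play of $j$ multiplies $x_j$ by at most $\pi_j^{\kappa/2}\to0$. Hence

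$$\mathbb E_t(x_j')^\lambda-x_j^\lambda\le x_j^\lambda\pi_j(\lambda\mathbb E_tg-1+o(1))\le-c\,\delta x_j^{\lambda-1}.$$

If $x_j<\sqrt X$, we use $e^u-1\le ue^u$ and Lemma A.1(a). The drift of $x_j^\lambda$ is then at most $C\delta x_j^{\lambda(1-\kappa)-1}X^{\lambda\kappa}$. This is $o(\delta X^{\lambda-1})$, because $\lambda(1-\kappa)>1$.

For large $X$, the drift of $V$ is thus at most $-c\delta X^{\lambda-1}\le-cX^{\lambda-d}$. It is bounded when $X$ is bounded. Now apply (T4).

(iii) Suppose that $\max_jv_j<1/2$, and choose $\epsilon$ so that both $\lambda_j>2$. Let $V=e^{\lambda_jy_j}$ when $j$ reigns, and $V=0$ when nobody reigns. By Lemma A.1(d), a new reign begins with $V\le C$. When $j$ reigns, (9) and Lemma A.1(c) give $\mathbb E_tV'\le V-ce^{(\lambda_j-2)y_j}+C$. Again (T4) applies.

Suppose that $\max_jv_j>1/2$, and take $\epsilon$ small. The proof of Theorem 4.5 gives $n_1(t)+n_2(t)=o(t)$. The times at which nobody reigns are open for the leader, so their frequency is zero. This holds for every initial state and every sufficiently small $\eta$. A stationary distribution would therefore give zero mass to $\{\max_j\pi_j<1-\eta\}$ for every small $\eta$, which is impossible.

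(ii) For $d=2$, use (iii). For $d\ge3$, Lemma 4.1 shows that $X(t)\to\infty$ almost surely from every initial state. ∎

## F PROOFS OF THEOREM 4.8 AND COROLLARY 4.9

Fix either action $j$, and drop its index from $v,w,I$. Let $z=y_j-y_l$ and $q=1/(1+e^z)$. A play of $j$ raises $z$ by $2gq$. A play of $l$ lowers it by $2g(1-q)$, which is at most $2\kappa z+2\Gamma+1$ when $z\ge0$. Below, $\mu$ is any stationary distribution, $\kappa$ is small, and constants do not depend on $\kappa$.

The function

$$L(\theta)=\frac{-\log(1-2\theta v)}{2\theta}=\int_0^v\frac{du}{1-2\theta u}$$

is an increasing bijection from $(-\infty,1/(2v))$ onto $(0,\infty)$. Define $\theta(\zeta)=L^{-1}(w+\zeta)$ for $\zeta\ge0$, and $\theta(\zeta)=\theta(0)$ for $\zeta<0$. By Fubini's theorem, $I=\int_0^\infty(1-\theta(\zeta))^+d\zeta$. For $\zeta\ge0$, the function

$$\chi(\vartheta,\zeta)=2v-\int_0^{2(w+\zeta)}e^{-\vartheta u}\,du$$

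is strictly increasing in $\vartheta$ and vanishes at $\vartheta=\theta(\zeta)$.

Let $\vartheta(\cdot)$ be bounded and uniformly continuous, let $\varphi(z)=\exp\int_0^z\vartheta(\kappa u)\,du$, and let $f$ be a primitive of $\varphi$. As $z\to\infty$ and $\kappa\to0$, uniformly for bounded $\kappa z$,

$$\mathbb E_tf(z')-f(z)=q\varphi(z)\big[\chi(\vartheta(\kappa z),\kappa z)+o(1)\big]. \tag{17}$$

To see this, note that the upward move contributes $q\varphi(z)(2v+o(1))$. The downward move has probability $q$ and bounded length. Its length is $2(w+\kappa z)+o(1)$ unless the opponent also plays $l$, which has probability $q$. Finally, $\varphi(z-u)=\varphi(z)e^{-\vartheta(\kappa z)u+o(1)}$ for bounded $u$.

Fix $\epsilon>0$ with $1+2\epsilon<1/(2v)$, and then a large constant $H$.

**Upper bound.** Take $\vartheta=\min(\theta-\epsilon,1)$ and $V(z)=\int_0^{\max(z,0)}\varphi$. Let $\zeta_1$ be the least $\zeta\ge0$ with $\vartheta(\zeta)=1$. When $|z|>H$, one round cannot change the sign of $z$.

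For $z>H$ and $\kappa z\le\zeta_1$, equation (17) shows that the drift of $V$ is at most $-cq\varphi(z)$. For $z>H$ and $\kappa z>\zeta_1$, we shorten the downward move to length at most $2(w+\zeta_1)$, which only raises the drift. The same calculation then gives the same bound, since $\chi(1,\zeta_1)<0$. The drift is at most $C$ for $|z|\le H$, and it is zero for $z<-H$.

Apply stationarity to $\min(V,n)$ and let $n\to\infty$. This gives $\int_{z>H}q\varphi\,d\mu\le C\mu(|z|\le H)$. For $z>0$ we have $q\varphi\ge\frac12e^{-\bar I/\kappa}$, where $\bar I=\int_0^\infty(1-\vartheta)\,d\zeta$ tends to $I$ as $\epsilon\to0$. Hence

$$\mu(z>H)\le Ce^{\bar I/\kappa}\mu(|z|\le H). \tag{18}$$

**Lower bound.** Suppose that $I>0$. Let $\zeta_*>0$ satisfy $\theta(\zeta_*)=1$, and put $z_*=\zeta_*/\kappa$. Take $\vartheta=\theta+\epsilon$. Let $V(z)=\int_H^z\varphi$ on $[H,z_*]$, and extend $V$ continuously by constants on both sides.

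The drift of $V$ is nonnegative for $z<H$. By (17), it is at least $cq\varphi(z)$ on $[H,z_*-1]$, because the truncation at $H$ only raises it. From $z>z_*-1$, a downward move lands above $z_*-C$. So the drift there is at least

$$-Ce^{-z_*}\varphi(z_*)=-Ce^{-(I-\epsilon\zeta_*)/\kappa}.$$

Since $V$ is bounded, its drift has mean zero under $\mu$. With $J=[H,H+2\Gamma+1]$, it follows that $\mu(J)\le Ce^{-(I-\epsilon\zeta_*)/\kappa}$.

From $|z|\le H$, a bounded number of consecutive plays of $j$ leads into $J$, and this has probability at least $c$. By stationarity,

$$\mu(|z|\le H)\le C\mu(J)\le Ce^{-(I-\epsilon\zeta_*)/\kappa}. \tag{19}$$

**Proof of Theorem 4.8.** Let $I_j>I_l\ge0$. Apply (18) to $l$ and (19) to $j$. This gives

$$\mu(y_j-y_l\le H)\le Ce^{(\bar I_l-I_j+\epsilon\zeta_*)/\kappa}.$$

For small $\epsilon$, the right side tends to zero as $\kappa\to0$. Since $H$ can be arbitrarily large, $j$ is stochastically stable. ∎

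**Proof of Corollary 4.9.** Near $(v,w)=(B,B)$ we have $I=\int_{\theta_0}^1(L(\theta)-w)\,d\theta$, where $L(\theta_0)=w$. This is a smooth function of $(v,w)$. At $(B,B)$ we have $\theta_0=0$, so

$$\partial_wI=-1,\qquad\partial_vI=\int_0^1\frac{d\theta}{1-2\theta B}=\sigma .$$

For small $\omega$, the game $\omega A$ satisfies the hypotheses of Theorem 4.8, with $v_j=B+\alpha\omega A_{jj}$ and $w_j=B+\alpha\omega A_{lj}$. Therefore

$$I_1-I_2=\alpha\omega\big[\sigma(A_{11}-A_{22})-(A_{21}-A_{12})\big]+o(\omega).$$

By (3), this is positive for small $\omega>0$, and Theorem 4.8 applies. ∎
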